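# The critical value of the small parameter for cycle slipping in singularly perturbed synchronization systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-algebraic estimates for the number of slipped cycles survive a singular perturbation if the parameter $\mu$ at the higher derivative is small enough. We ask how large $\mu$ may be when the filter is known only to satisfy a fixed nondegenerate frequency-domain inequality. For every $C^2$ periodic nonlinearity with two simple zeros per period we give an explicit number $\mu_*$ such that, for each $\mu>\mu_*$, some stable rational filter satisfying the inequality produces infinitely many slips. No detuning is needed. The value $\mu_*$ is exact for zero-mean nonlinearities that are steepest at the stable zero, and for $\sin\sigma-\beta$ with small $\beta\ge0$. In these two cases all systems of the class are gradient-like for $\mu<\mu_*$, and a forcing of energy $E^2$, applied at an equilibrium, causes $O(E^2/(\mu_*-\mu))$ slips. For nonlinearities with nonzero mean this order is attained when $\mu$ is close to $\mu_*$ and $E$ is large.

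## I. INTRODUCTION

Parasitic inertia, neglected in the first model of a circuit or a mechanism, returns as a small parameter $\mu$ at the highest derivative. Perturbation arguments often show that a property of the reduced model persists for sufficiently small $\mu$. They seldom tell where it is lost.

We study this question for *phase synchronization systems*, that is, feedback loops formed by a linear filter and a $\Delta$-periodic nonlinearity. Such a system is *gradient-like* if each solution converges to an equilibrium. Following Stoker [1], we say that the phase error $\sigma(t)$ *slips at least $k$ cycles* if $|\sigma(T)-\sigma(0)|=k\Delta$ for some $T\ge0$.

Frequency-algebraic upper estimates for $k$ were found by Ershova and Leonov [2] and carried over to Volterra equations in [3], [4]. Smirnova, Proskurnikov and Utina [5, Theorem 4] extended them to singularly perturbed equations with $\mu<\mu_0$; see also [6]. Their $\mu_0$ comes from a perturbation argument and depends on the filter. The estimates were developed further in [7]–[9]. To our knowledge, all these works give sufficient conditions, and none determines the admissible range of $\mu$.

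In this paper we look for the largest range that is valid for all filters satisfying the frequency-domain inequality of [5], with its parameters $\vartheta,\varepsilon,\delta,\tau$ fixed and $\vartheta^2>4\delta(\varepsilon+\tau)$. For the characteristic $\sin\sigma-\beta$ with sufficiently small $\beta\ge0$, this range ends exactly at
$$\mu_*=\frac{\varepsilon+\tau\beta^2}{\sqrt{1-\beta^2}\,\bigl(\vartheta-2\sqrt{\delta(\varepsilon+\tau)}\bigr)} .$$
Sections III and IV contain the upper estimates, obtained by Popov's method of a priori integral indices. Section V contains the main constructions: infinite slipping above $\mu_*$ and, for nonzero detuning, a matching lower estimate just below it.

The number $\mu_*$ is the small-gain threshold of the linearized loop. The existence of a locally destabilizing filter beyond such a threshold is classical [10]. Local instability, however, does not imply a single slip. We show that an arbitrarily narrow band of amplified frequencies suffices to sustain rotation. The construction borrows averaging by dither [11], the idea of a ratchet [12], and Rudin–Shapiro polynomials [13].

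## II. Problem setup

Consider the equation of [5],
$$\mu\ddot\sigma(t)+\dot\sigma(t)=\alpha(t)+\rho\varphi(\sigma(t-h))-\int_0^t\gamma(t-s)\varphi(\sigma(s))\,ds\quad(t\ge0),\tag{1}$$
with $\mu>0$, $h\ge0$, $\rho\in\mathbb R$, a continuous initial function $\sigma^0$ on $[-h,0]$, and an initial velocity $\dot\sigma(0)$. The function $\alpha$ is continuous, $\gamma$ is piecewise continuous, and both decay exponentially. The transfer function of the filter is
$$K(p)=-\rho e^{-hp}+\int_0^\infty\gamma(t)e^{-pt}dt .$$

The function $\varphi$ is $\Delta$-periodic and has two simple zeros per period. We assume $\varphi\in C^2$, whereas [5] assumes $C^1$. Let $\sigma_s$ be a zero with positive slope, and put
$$\lambda=\varphi'(\sigma_s),\qquad\varkappa=\max|\varphi'|,\qquad B=-\int_0^\Delta\varphi(\sigma)\,d\sigma .$$
Without loss of generality $B\ge0$.

Fix $\vartheta,\varepsilon,\delta>0$ and $\tau\ge0$. Let $\mathcal K$ be the class of filters such that
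$$\vartheta\operatorname{Re}K(i\omega)-(\varepsilon+\tau)|K(i\omega)|^2+\tau\varkappa^{-2}\omega^2-\delta\ge0\quad\forall\omega\in\mathbb R.\tag{2}$$
This is the frequency condition of [5, Theorem 4]. At $\omega=0$ it forces $D:=\vartheta-2\sqrt{\delta(\varepsilon+\tau)}\ge0$. We assume that it is nondegenerate, $D>0$, and define
$$\mu_1=\frac{\varepsilon}{\varkappa D},\qquad\mu_*=\frac{\varepsilon+\tau(1-\lambda^2/\varkappa^2)}{\lambda D}.\tag{3}$$
Thus $\mu_1\le\mu_*$, with equality if $\lambda=\varkappa$.

Introduce the constants
$$c=\frac{\vartheta}{2(\varepsilon+\tau)},\quad g=\sqrt{\frac\delta{\varepsilon+\tau}},\quad\theta^2=\frac{\tau}{\varkappa^2(\varepsilon+\tau)},\quad R_0=\sqrt{c^2-g^2}.$$
In terms of $S=c-K$, inequality (2) reads
$$|S(i\omega)|\le R(\omega):=\sqrt{R_0^2+\theta^2\omega^2}.\tag{4}$$
Write $\eta(t)=\varphi(\sigma(t))$ for $t\ge0$, and let $S$ also denote the corresponding causal operator. Equation (1) becomes
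$$y:=\mu\ddot\sigma+\dot\sigma+c\eta=\alpha_0+S\eta,\tag{5}$$
where $\alpha_0(t)=\alpha(t)+\rho\varphi(\sigma^0(t-h))\mathbf 1_{[0,h)}(t)$. We put $E=\|\alpha_0\|_{L^2(0,\infty)}$.

Our goal is to find the values of $\mu$ for which cycle slipping is finite throughout $\mathcal K$. The letter $C$ denotes positive constants that may change from line to line.

## III. Frequency-algebraic estimates below the critical value

Let
$$W_\mu(\sigma)=1-\theta^2\varphi'(\sigma)^2-2\mu(c-g)\varphi'(\sigma),\qquad f=\mu\ddot\sigma+g\eta .$$
With $\|\cdot\|$ the norm of $L^2(0,T)$, introduce the functionals
$$V=\int_0^T\bigl(f^2+W_\mu(\sigma)\dot\sigma^2\bigr)dt+\mu\dot\sigma(0)^2+\mu\dot\sigma(T)^2,\qquad X^2=R_0^2\|\eta\|^2+\theta^2\|\dot\eta\|^2 .$$

**Lemma 1.** *Let $K\in\mathcal K$, and let a solution of (1) satisfy $\eta(0)=\eta(T)=0$. Then*
$$V+2c\int_{\sigma(0)}^{\sigma(T)}\varphi\,d\sigma\le2\mu\dot\sigma(0)^2+E^2+2EX.\tag{6}$$

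*Proof.* The function $\eta\mathbf 1_{[0,T]}$ belongs to $H^1(\mathbb R)$. Causality, (4) and the Plancherel theorem give $\|S\eta\|\le X$, so $\|y\|^2-X^2\le E^2+2EX$. It remains to integrate the identity
$$y^2-R_0^2\eta^2-\theta^2\dot\eta^2=f^2+W_\mu\dot\sigma^2+2c\eta\dot\sigma+\frac d{dt}\bigl[\mu\dot\sigma^2+2\mu(c-g)\eta\dot\sigma\bigr].\qquad\blacksquare$$

**Lemma 2.** *Suppose there exist $w>0$ and $\Gamma>2cB$ such that every $C^2$ function $\sigma$ with $\eta(0)=\eta(T)=0$ satisfies:*

*1) $V\ge w(\|f\|^2+\|\dot\sigma\|^2)$;*

*2) $V\ge k\Gamma$ if $|\sigma(T)-\sigma(0)|=k\Delta$, $k\in\mathbb N$.*

*Then (1) is gradient-like for every $K\in\mathcal K$. If a solution with $\varphi(\sigma(0))=0$ slips at least $k$ cycles, then*
$$k\le\frac2{\chi\Gamma}\Bigl[2\mu\dot\sigma(0)^2+\Bigl(1+\frac{2\Lambda}{\chi w}\Bigr)E^2\Bigr],\tag{7}$$
*where $\chi=1-2cB/\Gamma$ and $\Lambda=R_0^2/g^2+2\mu\varkappa R_0^2/g+\theta^2\varkappa^2$.*

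*Proof.* Expanding $\|f\|^2$ and integrating the cross term by parts, we get $g^2\|\eta\|^2\le\|f\|^2+2\mu g\varkappa\|\dot\sigma\|^2$. Hence $X^2\le\Lambda V/w$. If $|\sigma(T)-\sigma(0)|=k\Delta$, the left side of (6) is at least $\chi V$, while $2EX\le\chi V/2+2\Lambda E^2/(\chi w)$. Together with 2), this gives (7).

Now take any solution. The right side of (1) is bounded, so $\dot\sigma$ is bounded and $\eta$ is Lipschitz.

Suppose $\eta$ has arbitrarily large zeros. Move the time origin to one of them, which adds an $L^2$ term to $\alpha_0$. By (7), $\sigma$ is bounded. Then (6) bounds $V$ and $X$ along the zeros of $\eta$, so $\eta\in L^2$.

Otherwise $\eta$ eventually has constant sign, and $\sigma$ is again bounded. Integration of (1) gives $K(0)\int_0^T\eta\,dt=O(1)$. Since $K(0)\ge c-R_0>0$, we have $\eta\in L^1$.

In both cases $\eta\to0$. Hence $\sigma$ converges to a zero of $\varphi$, and $\dot\sigma\to0$ by (1). $\blacksquare$

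**Theorem 1.** *Let $0<\mu<\mu_1$. Suppose there exists a $\Delta$-periodic $C^1$ function $\psi$ such that:*

*1) $\psi(2g\varphi-\psi)\ge0$ and $W_\mu-2\mu\psi'\ge0$;*

*2) $\Gamma:=2\int_0^\Delta\sqrt{(W_\mu-2\mu\psi')\,\psi\,(2g\varphi-\psi)}\,d\sigma>2cB$.*

*Then the conclusions of Lemma 2 hold with $w=\frac\varepsilon{\varepsilon+\tau}(1-\mu/\mu_1)$.*

*Proof.* We have $W_\mu\ge w$ and $w\le1$, which gives condition 1) of Lemma 2. The function $\psi$ vanishes at the zeros of $\varphi$. Using $f^2\ge2f\psi(\sigma)-\psi(\sigma)^2$, integration by parts and the inequality of means, we obtain
$$\int_0^T(f^2+W_\mu\dot\sigma^2)\,dt\ge\int_0^T\bigl[(W_\mu-2\mu\psi')\dot\sigma^2+\psi(2g\varphi-\psi)\bigr]dt\ge k\Gamma.\tag{8}$$
This is condition 2). $\blacksquare$

For $\mu=0$ and $\psi=g\varphi$, condition 2) is the algebraic condition of [5, Theorem 1] in the limit $k\to\infty$.

**Corollary 1.** *Let $B=0$ and $\lambda=\varkappa$. Then (1) is gradient-like for all $K\in\mathcal K$ and $0<\mu<\mu_*$. Solutions with $\varphi(\sigma(0))=0$ satisfy*
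$$k\le C\Bigl(\mu\dot\sigma(0)^2+\frac{E^2}{\mu_*-\mu}\Bigr),\tag{9}$$
*where $C$ depends only on $\varphi,\vartheta,\varepsilon,\delta,\tau$.*

*Proof.* Here $\mu_1=\mu_*$. Take an interval on which $\varphi>0$ and $\varphi'<0$. There $W_\mu\ge\varepsilon/(\varepsilon+\tau)$. Let $\psi\ge0$ be a nonzero function supported inside this interval (modulo $\Delta$) and small in $C^1$. Then Theorem 1 applies, and $\Gamma$ is bounded away from zero for $\mu\in(0,\mu_*)$. $\blacksquare$

## IV. Example

Consider a phase-locked loop with a sinusoidal detector, $\varphi(\sigma)=\sin\sigma-\beta$. Here $\varkappa=1$, $\lambda=\sqrt{1-\beta^2}$ and $B=2\pi\beta$. For $\beta>0$ we have $\mu_1<\mu_*$, and $W_\mu$ changes sign when $\mu>\mu_1$. Nevertheless, for small $\beta$ the estimate persists up to $\mu_*$.

**Theorem 2.** *There exist $\beta_0,C>0$, depending only on $\vartheta,\varepsilon,\delta,\tau$, with the following property. If $0\le\beta\le\beta_0$, $0<\mu<\mu_*$ and $K\in\mathcal K$, then (1) is gradient-like, and solutions with $\varphi(\sigma(0))=0$ satisfy (9).*

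*Proof.* Let $\beta\le1/2$. The constants below do not depend on $\beta$ or $\mu$. We verify the conditions of Lemma 2. Put
$$a=\frac{1-\theta^2}2,\quad u(\sigma)=1-\cos(\sigma-\sigma_s),\quad v=\dot\sigma,\quad U=\int_0^T(f^2+uv^2)\,dt .$$
Direct calculation gives
$$\varphi^2+(\cos\sigma-\lambda)^2=2u,\qquad W_{\mu_*}=\lambda^{-2}(1+\theta^2\lambda\cos\sigma)(u+\beta\varphi).\tag{10}$$

On $[\pi/3,2\pi/3]$ we have $\varphi\ge1/3$ and $u\ge1/8$. Apply (8) with $u$ in place of $W_\mu$ and a fixed small nonzero $\psi\ge0$ supported there. This gives $U\ge k\Gamma_0$ for a constant $\Gamma_0>0$.

If $\mu\le\mu_1/2$, then $W_\mu\ge a$. Hence $V\ge a(\|f\|^2+\|v\|^2)\ge aU/2$.

Now let $\mu_1/2\le\mu<\mu_*$. In the coefficient of $\beta\varphi$ in (10), replace $\cos\sigma$ by $\lambda$. The error is at most $C\beta u$, so for small $\beta$
$$W_{\mu_*}\ge au+\beta(\lambda^{-2}+\theta^2)\varphi.\tag{11}$$

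We have to estimate $\int\eta v^2dt$. Let $s=v^2/(1+v^2)$ and $Z=\int_0^Tv^2s\,dt$. The function $G(v)=vs$ satisfies $0\le G'\le3s$, and $s\le\min(1,|v|,v^2)$. Since $\eta G(v)$ vanishes at both ends,
$$\int_0^Tv^2s\cos\sigma\,dt=-\frac1\mu\int_0^T\eta G'(v)(f-g\eta)\,dt\le\frac3\mu\int_0^T\bigl(|\eta vf|+g\eta^2v^2\bigr)dt\le CU .$$
By (10), $\cos\sigma\ge\lambda-\sqrt{2u}\ge\lambda/2-u/\lambda$. Therefore $Z\le CU$.

Next, $v^2=s+v^2s$, $\;s^2\le v^2s$, and
$$g\int_0^T\eta s\,dt=\int_0^Tfs\,dt-\mu\bigl[v-\arctan v\bigr]_0^T .$$
As $|v-\arctan v|\le v^2$, it follows that
$$\Bigl|\int_0^T\eta v^2dt\Bigr|\le C\bigl(U+v(0)^2+v(T)^2\bigr).\tag{12}$$

By (11) and (12), for small $\beta$ the functional $V$ with $W_\mu$ replaced by $W_{\mu_*}$ is at least $aU/2$. Since $W_\mu=(1-\mu/\mu_*)W_0+(\mu/\mu_*)W_{\mu_*}$ and $W_0\ge2a$,
$$V\ge2a\Bigl(1-\frac\mu{\mu_*}\Bigr)(\|f\|^2+\|v\|^2)+\frac{a\mu}{2\mu_*}U .$$

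In both ranges of $\mu$, conditions 1) and 2) of Lemma 2 hold with $w=a(1-\mu/\mu_*)$ and $\Gamma=a\Gamma_0\mu_1/(4\mu_*)$. It remains to take $\beta_0$ so small that $4\pi c\beta\le\Gamma/2$. $\blacksquare$

For instance, let $\tau=0$. Then (2) says that the Nyquist plot lies in a disc with a diameter $[k_1,k_2]\subset(0,\infty)$, and
$$\mu_*=\frac1{\sqrt{1-\beta^2}\,(\sqrt{k_2}-\sqrt{k_1})^2}.$$

## V. Lower estimates for the number of cycles slipped

We return to a general $\varphi$. Let $Q(p)=\mu p^2+p+c\lambda$ and $\Omega=\sqrt{g\lambda/\mu}$. The constructions rest on the identity
$$|Q(i\omega)|^2-\lambda^2R(\omega)^2=(\mu\omega^2-g\lambda)^2+2\lambda(c-g)(\mu_*-\mu)\omega^2.\tag{13}$$
For $\mu>\mu_*$ its right side is negative near $\omega=\Omega$.

We write $\hat y(\omega)=\int_{\mathbb R}ye^{-i\omega t}dt$. For an $H$-periodic function, $y[l]$ denotes the same integral over one period at the frequency $\omega_l=2\pi l/H$.

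**Lemma 3.** *Fix $H,r>0$ and a finite symmetric set $\mathcal L\subset\mathbb Z$. For all small $\nu>0$ the following holds. Given numbers $s_l=\overline{s_{-l}}$ with $|s_l|\le R(\omega_l)-r$, $l\in\mathcal L$, there is a real, stable, strictly proper rational function $S$, depending linearly on $(s_l)$, such that*
$$S(i\omega_l)=s_l\ \ (l\in\mathcal L),\qquad|S(i\omega_l)|\le\frac{C\nu}{1+|l|}\ \ (l\notin\mathcal L),\qquad|S(i\omega)|<R(\omega)\ \ \forall\omega .$$

*Proof.* Take $S(p)=\sum_{l\in\mathcal L}d_l\,\nu/(p+\nu-i\omega_l)$. The interpolation matrix is the identity plus $O(\nu)$. Hence $d_l=s_l+O(\nu)$, and $d_{-l}=\overline{d_l}$ by uniqueness. Within distance $\sqrt\nu$ of a node $\omega_l$ we have $|S(i\omega)|\le|s_l|+O(\nu)$. Elsewhere $|S(i\omega)|$ is at most $C\nu$ divided by the distance to the nodes. The assertions follow, since $R$ is continuous and $R\ge R_0>0$. $\blacksquare$

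The filter $K=c-S$ then satisfies (2) strictly. It corresponds to $h=0$ and $\rho=-c$.

**Lemma 4.** *Suppose that on an interval of length $\ell$ we have $|\dot x|\le v$, the derivative of $Z\in C^2$ is monotone, and $|\dot Z|\ge A>0$. Then, over this interval,*
$$\Bigl|\int\bigl(\varphi(x+Z)+B/\Delta\bigr)dt\Bigr|\le C(\varphi,v)\,\frac{1+\ell}A .$$

*Proof.* Write $\varphi+B/\Delta=\Psi'$ with $\Psi$ periodic. The integrand equals
$$\dot Z^{-1}\frac d{dt}\Psi(x+Z)-\dot Z^{-1}\dot x\,\Psi'(x+Z).$$
Integrate the first term by parts, using the monotonicity of $1/\dot Z$. $\blacksquare$

Consider now the forced pendulum
$$\mu\ddot\sigma+\dot\sigma+c\varphi(\sigma)=y(t).\tag{14}$$
If $y=\mu\ddot Y+\dot Y$, the substitution $\sigma=x+Y$ turns it into
$$\mu\ddot x+\dot x+c\varphi(x+Y(t))=0.\tag{15}$$
The strip $|\dot x|\le v_0:=c\max|\varphi|$ is forward invariant. We consider only solutions of (15) in this strip.

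**Lemma 5.** *For every open interval $I\subset(0,\infty)$ there is a real trigonometric polynomial $Y$, of some period $H_0$ and with frequencies in $\pm I$, such that all these solutions satisfy $x(H_0/2)-x(-H_0/2)\ge2$.*

*Proof.* We make $Y$ drag $x$ forward on one part of the period, and oscillate so fast on the rest that $\varphi$ is averaged out.

First let $Y=-t$. Multiplying (15) by $\dot x-1$ and integrating, we get
$$(1+cB/\Delta)\bigl(x(t_0)-x(-t_0)\bigr)=\int_{-t_0}^{t_0}\dot x^2dt+2cBt_0/\Delta+O(1).$$
The velocity $\dot x$ cannot vanish on a whole interval, since $\varphi(x-t)$ would vanish there too. By compactness of the set of initial data modulo $\Delta$, the integral of $\dot x^2$ over a unit interval has a positive lower bound. So we can fix $t_0$ such that every solution gains at least $4\mu v_0+4$ on $[-t_0,t_0]$.

Trigonometric polynomials with rational frequencies in $\pm I$ are dense in $C[-t_0,t_0]$. Indeed, the Fourier transform of an annihilating measure is entire and vanishes on $I$. Choose such a polynomial $Y_0$ so close to $-t$ that the gain remains at least $4\mu v_0+3$.

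Take rational $\omega$ and $b>0$ with $[\omega-b,\omega+b]\subset I$, and put
$$Y=Y_0+Z,\qquad Z(t)=A_N(t)^N\cos\omega t,\qquad A_N(t)=\frac{\sin(bt/N)}{\sin(bt_0/N)} .$$
The frequencies of $Y$ lie in $\pm I$. Let $N\to\infty$ through even integers for which $H_0=\pi N/b$ is a period of $Y_0$ and of $\cos\omega t$. On $(-t_0,t_0)$ we have $|Z|\le1$ and $Z\to0$ pointwise. By Gronwall's inequality the gain there is at least $4\mu v_0+3-o(1)$.

On $[t_0,H_0/2]$, with $\ell(t)=b\cot(bt/N)$,
$$\dot Z=-A_N^N\sqrt{\ell^2+\omega^2}\,\sin\bigl(\omega t-\arctan(\ell/\omega)\bigr).$$
The argument of the sine increases at rate at least $\omega$ and has total variation $O(N)$. For any fixed $t_1>t_0$, the factor $A_N^N$ is exponentially large on $[t_1,H_0/2]$. Hence the subset of $[t_0,H_0/2]$ where $|\dot Z|<N^2$ has measure $o(1)$.

Since $Z$ has degree $O(N)$, the rest of $[t_0,H_0/2]$ splits into $O(N)$ intervals on which $\dot Z$ is monotone. Lemma 4, with $x+Y_0$ in place of $x$, gives $\int_{t_0}^{H_0/2}\varphi(x+Y)\,dt\le o(1)$. By (15), $x$ loses at most $2\mu v_0+o(1)$ on this interval. The same holds on $[-H_0/2,-t_0]$. The total gain is at least $3-o(1)$, uniformly over solutions. $\blacksquare$

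The free pendulum, that is, (14) with $y=0$, has sinks at $\sigma_s+\Delta\mathbb Z$ and saddles at the other zeros of $\varphi$. Suppose all its solutions are bounded for $t\ge0$. Then each converges to an equilibrium, since the energy decreases. No trajectory joins two saddles: it would have $\dot\sigma>0$, and solutions lying above it and its translates would be unbounded. So the unstable separatrices end at sinks. We shall use two standard properties.

**(P1)** In a suitable norm and in a small ball around a sink, the difference $z$ of the states of two solutions of (14), with inputs $y$ and $\tilde y$, obeys
$$\frac d{dt}|z|\le-r_1|z|+C|y-\tilde y|,\qquad r_1>0.$$
This holds because $Q$ is a Hurwitz polynomial.

**(P2)** Every small neighborhood $O$ of a saddle contains a neighborhood $O'$ with the following property. Suppose a solution is in $O'$ at time $t_1$, its input is small enough on $[t_1,\infty)$ and tends to zero, and it later leaves $O$. Then it converges to one of the sinks at which the unstable separatrices of this saddle end.

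To verify (P2), let $O'$ and the input shrink, and move the first exit time to $0$. A subsequence of the solutions converges to a free solution that stays in $\overline O$ for $t\le0$. This limit is an unstable separatrix, so continuous dependence and (P1) apply.

**Lemma 6.** *Suppose the free pendulum has only bounded solutions for $t\ge0$. For every open interval $I\subset(0,\infty)$ there are a real Schwartz function $y_0$ with spectrum in $\pm I$, an integer $n\ge1$, and a solution $\sigma_0$ of (14) with input $y_0$, which tends to the sink $\sigma_s$ as $t\to-\infty$ and to the sink $\sigma_s+n\Delta$ as $t\to+\infty$.*

*Proof.* Let $\mathcal Y$ be the space of real Schwartz functions with compact spectrum in $\pm I$. By (P1), each $y\in\mathcal Y$ determines a unique solution $\sigma_y$ tending to the sink $\sigma_s$ as $t\to-\infty$. Its forward limit set on the phase cylinder is compact and invariant under the free flow, so it contains an equilibrium. By (P1) and (P2), $\sigma_y$ converges to a sink or to a saddle.

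*Step 1: the limit can be arbitrarily far to the right.* Take $Y$ from Lemma 5. Let $j$ be a real Schwartz function with integral $1$ and spectrum in a small neighborhood of $0$. Put
$$Y_T=(j*\mathbf 1_{[0,T]})\,Y,\qquad y=\mu\ddot Y_T+\dot Y_T\in\mathcal Y,\qquad\sigma=\sigma_y .$$
The function $x=\sigma-Y_T$ solves (15) with $Y_T$ in place of $Y$, and $|\dot x|\le v_0$. For a large $T_1$ independent of $T$, the function $Y_T$ is so close to $Y$ on $[T_1,T-T_1]$ that $x$ gains at least $1$ per period. Thus $\sigma(T)-\sigma(0)\ge T/H_0-C$.

On each of the half-lines $t\le0$ and $t\ge T$, both $\sup|\dot\sigma|$ and the $L^2$ norm of $y$ are bounded independently of $T$. Suppose $\sigma$ decreases by $k\Delta$ over a subinterval of one of them, so that $\int\eta\dot\sigma\,dt=kB\ge0$ there. Multiplying (14) by $\dot\sigma$ and integrating over this subinterval gives $\|\dot\sigma\|\le C$. Multiplying it by $\eta$ and integrating by parts then gives $\|\eta\|\le C$. Hence
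$$k\int_0^\Delta|\varphi|\,d\sigma\le\|\eta\|\,\|\dot\sigma\|\le C .$$
Consequently $\sigma(+\infty)\ge T/H_0-C$. Fix a large $T$. If the limit is a sink, the lemma is proved.

*Step 2: a saddle can be avoided.* Suppose $\sigma$ tends to a saddle. Take a convex neighborhood $O$ as in (P2), on which $\varphi'\le-r_2<0$, and take $t_1$ large. Let $b\in\mathcal Y$ and $\sigma^s=\sigma_{y+sb}$. For small $s$ this solution is in $O'$ at time $t_1$. If it later leaves $O$, then (P2) proves the lemma.

Assume instead that, for every $b$ and all small $s$, it stays in $O$. Then it converges to the same saddle. The function $\xi_s=(\sigma^s-\sigma)/s$ tends to zero at $\pm\infty$ and satisfies
$$\mu\ddot\xi_s+\dot\xi_s+c\,a_s(t)\xi_s=b,\qquad a_s=\int_0^1\varphi'\bigl(\sigma+r(\sigma^s-\sigma)\bigr)dr .$$
It is bounded uniformly in $s$. On $(-\infty,t_1]$ this follows from (P1) and Gronwall's inequality. On $[t_1,\infty)$ it follows from the maximum principle, since $a_s\le-r_2$. Hence $a_s\to a_0=\varphi'(\sigma)$ uniformly as $s\to0$.

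Consider the adjoint equation $\mu\ddot\zeta-\dot\zeta+ca_0\zeta=0$. Its limit at $+\infty$ has one negative and one positive characteristic root. Both roots of its limit at $-\infty$ have positive real parts. By roughness of exponential dichotomies [14], it has a solution $\zeta\ne0$ that decays exponentially at both ends, together with $\dot\zeta$. Integration by parts gives
$$\int\zeta b\,dt=c\int\zeta\,(a_s-a_0)\,\xi_s\,dt\to0 .$$
So $\zeta$ is orthogonal to $\mathcal Y$, and $\hat\zeta=0$ on $I$. Since $\hat\zeta$ is analytic, $\zeta=0$, a contradiction. $\blacksquare$

**Theorem 3.** *For every $\mu>\mu_*$ there exist a stable rational filter $K$, satisfying (2) strictly, and an exponentially decaying $\alpha$, such that a solution of (1) slips infinitely many cycles. If $B=0$, this solution can be chosen so that*
$$\sigma(t+H)=\sigma(t)+n\Delta\quad\text{for some }H>0,\ n\ge1.\tag{16}$$

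*Proof.* If the free pendulum has an unbounded solution, take $K=c$ and $\alpha=0$. This cannot happen for $B=0$, because the displacement bound in Step 1 of Lemma 6 then holds in both directions. In the remaining case we construct a solution satisfying (16).

By (13), there is an open interval $I\ni\Omega$ with $\sup I<2\inf I$ and $|Q(i\omega)|<\lambda R(\omega)$ on $\overline I$. Take $y_0,\sigma_0,n$ from Lemma 6. By (P1), the function $d(t)=\operatorname{dist}(\sigma_0(t),\sigma_s+\Delta\mathbb Z)$ is integrable, and so is $\eta_0=\varphi(\sigma_0)$. Fix $A$ so large that
$$|Q(i\omega)|A+\|y_0\|_{L^1}<R(\omega)\bigl(\lambda A-\|\eta_0\|_{L^1}-1\bigr)\qquad(\omega\in\overline I).\tag{17}$$

*Step 1: periodic repetition of the pulse.* Consider solutions of (14) on $[-H/2,H/2]$ whose initial states and inputs are uniformly close to those of $\sigma_0$. Use (P1) outside a fixed time interval and Gronwall's inequality on that interval. Any two such solutions then satisfy
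$$|z(t)|\le Ce^{-r_1(t+H/2)}|z(-H/2)|+C\int_{-H/2}^te^{-r_1(t-s)}|y-\tilde y|\,ds.\tag{18}$$
Neither $C$ nor the required closeness depends on $H$. For large $H$, the period map followed by the shift by $-n\Delta$ is therefore a contraction of a small ball around the sink. So every continuous $H$-periodic input close enough to $y_0$ on $[-H/2,H/2]$ has a solution satisfying (16), which depends continuously on the input.

*Step 2: a weak signal in the amplified band.* Let $\mathcal L=\{l:\omega_l\in\pm I\}$. A Rudin–Shapiro polynomial with $N$ consecutive coefficients $\pm1$ has modulus at most $5\sqrt N$ on the unit circle [13]. So we can choose signs in
$$\xi(t)=\frac{2A}H\sum_{\omega_l\in I}\pm\cos\omega_lt$$
such that $\sup|\xi|=O(H^{-1/2})$ as $H\to\infty$. By Bernstein's inequality the same holds for $\dot\xi$ and $\ddot\xi$. The $L^2$ norm of $\xi$ over a period stays bounded, and $|\xi[l]|=A$ for $l\in\mathcal L$. The input
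$$y(t)=\sum_{j\in\mathbb Z}y_0(t+jH)+Q(d/dt)\,\xi(t)$$
has harmonics only in $\mathcal L$. Let $\sigma$ be its solution from Step 1, and let $\eta=\varphi(\sigma)$. We claim that for large $H$
$$|y[l]|<R(\omega_l)\,|\eta[l]|\qquad(l\in\mathcal L).\tag{19}$$

In the proof of (19), all norms refer to $[-H/2,H/2]$. The function $\sigma_0+\xi$ solves (14) with the input
$$y_0+Q(d/dt)\xi+c\bigl[\varphi(\sigma_0+\xi)-\varphi(\sigma_0)-\lambda\xi\bigr].$$
The bracket is at most $C(d+|\xi|)|\xi|$ in modulus. So this input differs from $y$ by $o(1)$, both uniformly and in $L^2$. The initial states of $\sigma$ and $\sigma_0+\xi$ both tend to the sink. By (18), the function $x=\sigma-\sigma_0$ satisfies $\|x-\xi\|_{L^2}\to0$, and $x,\dot x\to0$ uniformly.

By Taylor's formula,
$$\eta=\eta_0+\lambda x+\tfrac12\varphi''(\sigma_s)\xi^2+o_{L^1}(1).\tag{20}$$
Indeed, $|\varphi'(\sigma_0)-\lambda|\,|x|\le Cd|x|\to0$ in $L^1$. In the quadratic term, $\varphi''$ may be replaced by $\varphi''(\sigma_s)$, because $x\to0$ uniformly, $\|x\|_{L^2}$ is bounded and $d(\pm\infty)=0$. Finally, $x^2-\xi^2\to0$ in $L^1$.

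Since $\sup I<2\inf I$, the function $\xi^2$ has no harmonics in $\mathcal L$. Subtract the equations for $\sigma$ and $\sigma_0$, and integrate against $e^{-i\omega_lt}$. The boundary terms are $o(1)$, so (20) gives $\int xe^{-i\omega_lt}dt=\xi[l]+o(1)$ uniformly in $l\in\mathcal L$. Hence
$$|\eta[l]|\ge\lambda A-\|\eta_0\|_{L^1}-o(1),\qquad|y[l]|\le|Q(i\omega_l)|A+\|y_0\|_{L^1(\mathbb R)} .$$
Now (17) yields (19). Fix such an $H$.

*Step 3: closing the loop.* Let $\Pi$ be the projection onto the harmonics in $\mathcal L$. Consider a small closed ball, in the uniform norm, of continuous real $H$-periodic functions $e$ with $\Pi e=0$. Let $\sigma_e$ be the solution from Step 1 for the input $y+e$, and let $\eta_e=\varphi(\sigma_e)$.

By (19) and continuity, the numbers $s_l=y[l]/\eta_e[l]$ satisfy the hypothesis of Lemma 3 with the same $r>0$ throughout the ball. Let $S_e$ be the resulting function, acting on periodic signals. The map
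$$e\mapsto(1-\Pi)S_e\eta_e$$
is continuous, and its values have $H^1$ norm $O(\nu)$. For small $\nu$ it is a compact map of the ball into itself, so it has a fixed point by Schauder's theorem. At this point $y+e=S_e\eta_e$.

Let $-\gamma$ be the impulse response of $S_e$, and put
$$h=0,\qquad\rho=-c,\qquad\alpha(t)=-\int_{-\infty}^0\gamma(t-s)\eta_e(s)\,ds .$$
Then $\sigma_e$ solves (1) with $K=c-S_e$ and satisfies (16). $\blacksquare$

The function $\alpha$ just constructed is a free response of the filter. Thus the example is an autonomous system of ordinary differential equations.

The last theorem shows that the factor $(\mu_*-\mu)^{-1}$ in (9) cannot be improved when $B>0$.

**Theorem 4.** *Let $B>0$. There exist $m_0,C>0$ with the following property. If $0<m\le m_0$ and $\mu_*-m\le\mu\le\mu_*$, then there is a stable rational $K\in\mathcal K$ such that, for every sufficiently large $k$, some continuous exponentially decaying $\alpha$ with*
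$$E^2\le Cmk$$
*makes the solution with $\sigma(0)=\sigma_s$, $\dot\sigma(0)=0$ slip at least $k$ cycles.*

*Proof.* The constants $C$ below do not depend on $m$, $\mu$ or $T$.

*Step 1: a long rotation.* Take $Y=A\cos\Omega t$ in (15). Over one period, $|\dot Y|\ge\sqrt A$ outside a set of measure $O(A^{-1/2})$. By Lemma 4, for a fixed large $A$ the mean of $\varphi(x+Y)$ over each period is at most $-B/(2\Delta)$. Hence $x$ grows at least linearly.

Put $\sigma_0=x+Y$ on $[1,T+1]$, with $\sigma_0(1)=\sigma_s$. Extend it to a $C^2$ function with first and second derivatives bounded by $C$, equal to $\sigma_s$ for $t\le0$ and to $\sigma_s+n\Delta$ for $t\ge T+2$. For large $T$ we have $n\ge T/C$.

Let $\eta_0=\varphi(\sigma_0)$, and let $y_0$ be the corresponding input in (14). It is bounded, supported in $[0,T+2]$, and equal to a sinusoid of frequency $\Omega$ on $[1,T+1]$. With $J=\{\omega:\bigl||\omega|-\Omega\bigr|\le\sqrt m\}$, we can therefore fix $T$ so large that
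$$\int_{\mathbb R}|\hat y_0|^2d\omega\le CT,\qquad\int_{\mathbb R\setminus J}|\hat y_0|^2d\omega\le\frac C{\sqrt m}\le mT.\tag{21}$$

*Step 2: an auxiliary signal.* Define a real function $u$ through its Fourier transform. Outside $J$ let $\hat u=0$. On $J$ let $|\hat u|=|\hat y_0|/\sqrt m$, with the phase chosen so that
$$\hat u\,\bigl(Q\,\overline{\hat y_0}-\lambda R^2\,\overline{\hat\eta_0}\bigr)\in\mathbb R,\qquad Q=Q(i\omega).$$
For either sign, the cross terms cancel in
$$|\hat y_0\pm iQ\hat u|^2-R^2|\hat\eta_0\pm i\lambda\hat u|^2=|\hat y_0|^2-R^2|\hat\eta_0|^2+(|Q|^2-\lambda^2R^2)|\hat u|^2 .$$
By (13), this is at most $C|\hat y_0|^2$ on $J$. For small $m$ we also have $|\hat y_0\pm iQ\hat u|\ge|\hat y_0|/(C\sqrt m)$ on $J$. Hence the functions
$$d_\pm=\bigl(|\hat y_0\pm iQ\hat u|-R\,|\hat\eta_0\pm i\lambda\hat u|\bigr)_+$$
are at most $C\sqrt m\,|\hat y_0|$ on $J$, and at most $|\hat y_0|$ elsewhere. By (21),
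$$\int_{\mathbb R}(d_+^2+d_-^2)\,d\omega\le CmT.\tag{22}$$
This integral is continuous in $u\in H^2(\mathbb R)$, so we may replace $u$ by a smooth function with compact support. After a common translation, $u$ and $\dot\sigma_0$ are supported in some interval $(0,L)$.

*Step 3: a periodic motion.* Let $q\equiv3\pmod4$ be a large prime, and let $H=qL$. Using the Legendre symbol, define
$$\sigma(t)=\sigma_0(t)+\xi(t),\qquad\xi(t)=\frac1{\sqrt q}\sum_{j=1}^{q-1}\Bigl(\frac jq\Bigr)u(t-jL)\qquad(0\le t\le H),$$
and extend $\sigma$ by (16). By the classical formula for Gauss sums, $\xi[l]=\pm i\hat u(\omega_l)$ if $q\nmid l$, and $\xi[l]=0$ otherwise.

On the support of $\xi$ we have $\sigma_0=\sigma_s+n\Delta$. So on $[0,H]$
$$\eta=\eta_0+\lambda\xi+e,\qquad y=y_0+Q(d/dt)\xi+ce,$$
where $|e|+|\dot e|=O(1/q)$. In particular $\|e\|_{H^1(0,H)}\to0$ as $q\to\infty$. By Parseval's identity,
$$\frac1H\sum_l\bigl(|y[l]|-R(\omega_l)|\eta[l]|\bigr)_+^2\le\frac2H\sum_l(d_+^2+d_-^2)(\omega_l)+\frac2q\|y_0\|_{L^2}^2+o(1).$$

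The sum on the right is a Riemann sum for (22), up to a constant factor. It converges to the integral: the functions $d_\pm$ are continuous, $d_\pm^2\le2|\hat y_0|^2+2|Q\hat u|^2$, and the Riemann sums of this majorant equal its integral by Parseval's identity. Fix $q$ so large that the left side is at most $CmT\le Cmn$.

*Step 4: the filter and the forcing.* The $l$-th term of the left sum equals the minimum of $|y[l]-s\eta[l]|^2$ over $|s|\le R(\omega_l)$. Apply Lemma 3 with a large set $\mathcal L$, nearly minimizing numbers $s_l$, and small $\nu$. We obtain $K=c-S\in\mathcal K$ such that the periodic residual satisfies
$$\int_0^H(y-S\eta)^2dt\le Cmn .$$

Follow $\sigma$ for $N$ periods and keep it constant afterwards. This function is $C^2$ and starts at rest at $\sigma_s$. Define $\alpha$ so that it solves (5). On $[0,NH]$, the function $\alpha$ differs from the periodic residual by an exponentially decaying transient. After time $NH$ it decays exponentially. Both bounds are independent of $N$, so $E^2\le CmnN+O(1)$ as $N\to\infty$. The solution slips at least $nN$ cycles, and it remains to take $N=\lceil k/n\rceil$. $\blacksquare$

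**Remark.** For $\beta>0$, Theorem 2 cannot be obtained by applying the criteria of [5] to the perturbed transfer function $K_\mu(p)=K(p)/(1+\mu p)$, even with new parameters. Let $\mu_1<\mu<\mu_*$ and $\omega=\sqrt{g/\mu}$. Identity (13), with $1$ and $\mu_1$ in place of $\lambda$ and $\mu_*$, gives $|c-\mu\omega^2+i\omega|<R(\omega)$. By Lemma 3, some $K\in\mathcal K$ has $K_\mu(i\omega)=-i\omega$. The left side of (2) for $K_\mu$, with any positive parameters $\vartheta',\varepsilon',\delta',\tau'$, then equals $-\varepsilon'\omega^2-\delta'<0$.

## VI. CONCLUSION

The frequency-domain inequality (2), with $D>0$ and $\varphi\in C^2$, cannot guarantee finite cycle slipping for any $\mu$ above the value $\mu_*$ in (3). It does guarantee it for all smaller $\mu$ when $B=0$ and $\lambda=\varkappa$, and when $\varphi=\sin\sigma-\beta$ with $0\le\beta\le\beta_0$. In the latter case, for $\beta>0$ and large forcing energy, the worst number of slips per unit energy has exact order $(\mu_*-\mu)^{-1}$ as $\mu\uparrow\mu_*$. The filters constructed here depend on $\mu$, so they do not contradict [5, Theorem 4]. They show how far its range can be extended uniformly over the class.

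We have not determined the critical value for large detuning, where Theorems 1 and 3 give only bounds. Boundedness of solutions at $\mu=\mu_*$ and sharpness of the order in (9) for $B=0$ also remain open.
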